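# Byzantine Task Completion with a Common Coin and its Application to Resilient Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general computation in a congested clique of $n$ nodes, up to $\alpha n$ of which are Byzantine, for any constant $\alpha<1/2$. The adversary is adaptive, computationally unbounded, and sees all states and messages. As in work on crash faults, inputs and outputs are kept in coded form and local computation is unrestricted.

Our main result is that, given a common coin, every $T$-round congested-clique algorithm with $O(n\log n)$-bit inputs and outputs per node can be simulated in $O(T^2\log^3 n)$ rounds with high probability. This is within an $O(\log^2 n)$ factor of the bound of Fischer and Gelles (2026) for crashes. Without a common coin, we tolerate $t\le\alpha n$ Byzantine nodes in $\widetilde O(T^2(1+t^2/n))$ rounds.

The key ingredient is a protocol in which $n$ nodes simultaneously prove to the whole network that they have correctly evaluated $n$ arbitrary functions. Its round complexity is independent of the computational complexity of these functions, although its local computation is exponential. Replicating the work cannot achieve this: a simulation that accesses the local rules only through subexponentially many evaluations needs $\Omega(n)$ rounds against a linear number of faults, even with a common coin and for $T=1$.

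## 1 Introduction

A network computes quickly by dividing work among its nodes, each of which sees a small part of the data and reports a result that the others use. This division is vulnerable to faults. When a node crashes, its result is visibly missing, and another node can redo the work. A *Byzantine* node may instead report a wrong result, and nodes that have not seen its data have no evident way to notice.

The obvious remedy is to give each piece of work to several nodes and take a majority. However, an adaptive adversary can wait to see which nodes fetch the data of one task and then corrupt all of them. If it may corrupt $\alpha n$ nodes, every task must apparently be performed $\Omega(n)$ times. In the congested clique [LPPP05], where each link carries $O(\log n)$ bits per round, this is as slow as sending the entire input to every node.

**Task completion and prior work.** In the task completion (Do-All) problem [DHW92], a faulty network must perform a collection of independent tasks. Fischer and Gelles [FG26] complete $n$ constant-time tasks in $O(\log n)$ rounds despite $\alpha n$ crashes, for any $\alpha<1$. They deduce that any deterministic $T$-round congested-clique algorithm can be simulated in $O(T^2\log n+T\log^2 n)$ rounds, improving on $T^2n^{o(1)}$ [CFGS25].

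Censor-Hillel and Soto [CS25], who began this line of work, raised the question of coping with Byzantine nodes. To our knowledge, no simulation of arbitrary algorithms was known to tolerate a linear number of adaptively corrupted Byzantine nodes in $o(n)$ rounds, even for constant $T$ and with a common coin.

We give such a simulation. The common coin, or *beacon* [Rab83], announces $O(\log n)$ fresh random bits per round to everybody, including the adversary. Throughout, the adversary is adaptive and has full information, inputs and outputs are stored with a Reed–Solomon code, and local computation is unrestricted (Section 2). Our first result concerns tasks that evaluate a function.

**Theorem 1.1.** *Fix $\alpha<1/2$, and let $f_1,\dots,f_n:\{0,1\}^L\to\{0,1\}^L$ be arbitrary publicly known functions, where $L\le \mathrm{poly}(n)$. Given a beacon and stored strings $x_1,\dots,x_n$, the network can store $f_1(x_1),\dots,f_n(x_n)$ in $O((L/n+\log n)\log^2 n)$ rounds with high probability, despite $\alpha n$ Byzantine nodes.*

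This yields our main result.

**Theorem 1.2.** *Fix $\alpha<1/2$. Given a beacon, any deterministic $T$-round congested-clique algorithm with $O(n\log n)$-bit inputs and outputs per node can be simulated in $O(T^2\log^3 n)$ rounds with high probability, despite $\alpha n$ Byzantine nodes. If its nodes keep $O(\sigma n\log n)$ bits between rounds, where $\sigma\ge1$, then $O(T\sigma\log^3 n)$ rounds suffice.*

The theorem extends to randomized algorithms (Section 5.1). The threshold $1/2$ is the limit of coded storage, since no nontrivial code of length $n$ corrects $n/2$ errors. We can also dispense with the beacon, at a cost that is polylogarithmic for up to $\sqrt n$ faults.

**Theorem 1.3.** *Without a beacon, Theorems 1.1 and 1.2 hold against $t\le\alpha n$ Byzantine nodes, with the round complexity multiplied by $O(\log n+(t^2/n)\log^8 n)$.*

Our nodes use the whole truth table of each $f_j$, and so run in exponential time. Appendix A shows that exponential time is unavoidable for a fast simulation that only evaluates the functions. For functions given by shallow circuits, polynomial time suffices (Section 5.3).

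### 1.1 Our Techniques

**One evaluation checks all tasks.** We combine all inputs and functions into one polynomial $G$ in about $\log n$ variables, whose values on the Boolean cube are the outputs of the tasks. To compute $G$ on an axis-parallel line, a node needs just two linear combinations of the inputs. A linear code lets it download these as cheaply as two inputs.

The executor of task $j$ moves from the vertex $j$ to a random point $\tau$ along such lines. In each step, a false claim about $G$ almost surely turns into another false claim. All executors end at the *same* point, and every node computes $G(\tau)$ for itself. Thus there is no small set of checkers for the adversary to corrupt.

**Proofs that nobody reads in full.** The polynomial on one line is as long as an input, so a node cannot read the proofs of all executors. Each executor therefore gives each node only a share of its polynomial, and later proves claims about it by repeatedly halving the degree.

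At the end, each node must learn, for each of the $n$ executors, whether its final value is widely held. All nodes first store their final values in the network, and only then does the beacon select $O(\log n)$ nodes as witnesses. By that time it is too late to corrupt them.

**Progress without agreement.** These proofs give the property that [FG26] calls *executor-safety*: a task is completed whenever its executor stays honest. As in that work, we avoid consensus by following a fixed, geometrically decreasing bound on the number of unfinished tasks.

A new difficulty is that a corrupted executor may serve all but a few honest nodes, which then cannot be told apart from liars. We treat two cases. A task missed by many honest nodes is executed by one of them. A task missed by few is restored from a random parity check.

### 1.2 Other Related Work

Byzantine Do-All for abstract tasks was studied in [FGRS05]. Supervised computing [AHKSW26] tolerates an adversarial majority, but assumes a reliable supervisor and a cheap way to verify outputs. In the congested clique, [AMPV22] treats connectivity with Byzantine nodes, and [FP25] treats general computation with corrupted edges. General methods from fault-tolerant and multiparty computation [Spi96, BGW88, DIK10] have communication that grows with circuit size. Lagrange coded computing [YLR+19] has overhead that grows with degree. Neither quantity is small for a general congested-clique algorithm.

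Several of our tools are known. Reducing claims along lines of a low-degree extension comes from interactive proofs [LFKN92, GKR08]. The degree-halving test follows FRI [BBHR18], and a version in which each party checks its own share appears in [CCG24]. Lemma 3.2 is a weak form of mutual correlated agreement [BCIKS20, ACFY25], proved by counting triple intersections as in [BGKS20]. Electing nodes after they disperse their data is used in [LLTW20], and erasure recovery from sparse parities in [LMSS01]. Our contribution is to verify arbitrary local computation at every node simultaneously, within the bandwidth limit, with no trusted verifier, broadcast channel or cryptography.

Theorem 1.3 uses committee coins as in [CC85, DP25]. Its factor $t^2/n$ is also, up to logarithms, the round complexity of Byzantine agreement against this adversary [DP25, Efr26]. We do not know whether that factor is necessary for simulation.

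### 1.3 Paper Outline

Section 2 defines the model. Section 3 shows how to prove claims about a dispersed polynomial. Section 4 presents the task completion algorithm and proves Theorem 1.1. Section 5 proves Theorems 1.2 and 1.3, and Appendix A contains the lower bound.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and assume that $n$ is large. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. All our union bounds over such events have polynomially many terms.

We use a field $\mathbb F$ of characteristic 2 whose size is a sufficiently large polynomial in $n$, and fix distinct $a_1,\dots,a_n\in\mathbb F$. Set
$$\eta=\tfrac12\left(\tfrac12-\alpha\right),\qquad\text{so that}\quad 0<\eta\le\tfrac14\quad\text{and}\quad \alpha+\eta=\tfrac12-\eta .$$
Let $K=\Theta(n)$ be the largest power of two with $K\le\eta^3n/2$.

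### 2.1 The Network and the Adversary

The nodes $[n]$ communicate in synchronous rounds over authenticated links, with $O(\log n)$ bits per ordered pair per round. At the start of a round the beacon, if present, announces a fresh uniform element of $\mathbb F$. The nodes then flip local coins and prepare their messages.

The adversary sees everything that has happened, including the prepared messages. It may then corrupt further nodes, up to its total budget, and it chooses the messages of all corrupted nodes. It cannot predict future coins. A node is *honest* as long as it is not corrupted. Missing or malformed messages are replaced by default values.

When we say that the beacon *draws* a value, it does so after all messages of the preceding steps have been delivered. Concurrent calls to a procedure share their beacon values.

### 2.2 Storing and Retrieving Information

We identify $h\in\mathbb F^D$ with the polynomial of degree less than $D$ having these coefficients. If $D=qK$, we cut $h$ into *blocks* of degree less than $K$, writing $h(Z)=\sum_{c<q}Z^{cK}h^{(c)}(Z)$. The *share* of $h$ at $a\in\mathbb F$ is
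$$\langle h\rangle_a=\big(h^{(0)}(a),\dots,h^{(q-1)}(a)\big).$$
It determines $h(a)$. If $D<K$, we put $\langle h\rangle_a=h(a)$.

We say that $h$ is *stored* if every honest node $v$ holds $\langle h\rangle_{a_v}$. A bit string is stored as a vector of zeros and ones, padded with zeros as needed. Following [CFGS25, FG26], inputs are stored initially and outputs must be stored at the end. Our code uses a field element for each bit, so its rate is $\Theta(1/\log n)$.

Shares are linear in $h$. Hence any linear combination of stored vectors, with coefficients known to the honest nodes, is also stored.

**Observation 2.1.** *Let $h\in\mathbb F^{qK}$. Suppose that every honest $v$ holds $\langle h\rangle_{a_v}$ or $\bot$, and at most $\eta n$ of them hold $\bot$. Then any honest node can retrieve $h$ in $O(q)$ rounds. All nodes can do so at once, each for a different vector.*

*Proof.* The node collects all shares. Each block gives a Reed–Solomon codeword with at most $\alpha n$ errors and $\eta n$ erasures, and $2\alpha n+\eta n\le n-K$. ∎

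## 3 Opening Dispersed Polynomials

A corrupted node may hand out shares that belong to no polynomial. For a word $w\in(\mathbb F^q\cup\{\bot\})^n$, define
$$\Lambda(w)=\{h\in\mathbb F^{qK}:\ \langle h\rangle_{a_u}=w_u\text{ for at least }\eta n\text{ nodes }u\}.$$
We show that this list is short, and that a prover can be forced to answer according to one of its members.

### 3.1 Two Combinatorial Lemmas

**Lemma 3.1.** $|\Lambda(w)|\le2/\eta$.

*Proof.* Distinct polynomials have equal shares at fewer than $K$ points. If the list had $\ell=\lceil2/\eta\rceil\le3/\eta$ members, their sets of agreement with $w$ would cover at least $\ell\eta n-\binom\ell2K\ge2n-\frac94\eta n>n$ nodes. ∎

Let $I\supseteq[n]$ be a finite set, with an arbitrary point $a_i\in\mathbb F$ for each $i\in I\setminus[n]$, and fix $1\le d\le K$. A set $S\subseteq I$ is *large* if $|S\cap[n]|\ge\eta n$. A word $y\in\mathbb F^I$ *fits on* $S$ if some polynomial $p$ of degree less than $d$ satisfies $p(a_i)=y_i$ for all $i\in S$.

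**Lemma 3.2.** *Let $y',y''\in\mathbb F^I$. Call $\beta\in\mathbb F$ bad if $y'+\beta y''$ fits on some large set on which $y'$ or $y''$ does not fit. There are at most $2(|I|+1)/\eta^3$ bad values.*

*Proof.* Suppose there are $m\ge1$ bad values. For each, fix a witnessing set $S_\beta$ and a polynomial $p_\beta$ that fits $y'+\beta y''$ there. Draw three bad values independently and uniformly, and let $Y=|S_{\beta_1}\cap S_{\beta_2}\cap S_{\beta_3}\cap[n]|$. By convexity,
$$\mathbb E[Y]=\sum_{u\in[n]}\Pr(u\in S_{\beta_1})^3\ge\eta^3n.$$

Fix $\beta_1\ne\beta_2$, and define $p',p''$ by $p'+\beta_1p''=p_{\beta_1}$ and $p'+\beta_2p''=p_{\beta_2}$. They agree with $y',y''$ on $S_{\beta_1}\cap S_{\beta_2}$. Thus $Y\ge K$ implies $p_{\beta_3}=p'+\beta_3p''$. In that case every $i\in S_{\beta_3}$ satisfies
$$\big(y'_i-p'(a_i)\big)+\beta_3\big(y''_i-p''(a_i)\big)=0 .$$
By the choice of $S_{\beta_3}$, the two differences are not both zero for some such $i$. Each $i\in I$ allows at most one such $\beta_3$.

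Including the event $\beta_1=\beta_2$, we get $\Pr(Y\ge K)\le(|I|+1)/m$. Hence $\eta^3n\le K+n(|I|+1)/m$, and the claim follows from $K\le\eta^3n/2$. ∎

### 3.2 The Opening Procedure

Let $q\le\mathrm{poly}(n)$ be a power of two. Each node $v$ holds $w_v\in\mathbb F^q\cup\{\bot\}$ and has one or two *query points* in $\mathbb F$. An honest prover $P$ knows these points and holds $h\in\mathbb F^{qK}$. A *track* consists of a point and a current value, and is kept by a single node.

**Algorithm 1: Open$(P,w)$**

1. Each node $v$ starts a *main track* with point $a_v$ and value $w_v$. This track is *broken* if $w_v=\bot$. For each query point $a$ of $v$, the prover sends $\langle h\rangle_a$, and $v$ starts a *query track* with point $a$ and the value received. Set $D=qK$.
2. While $D>1$:
   - Write $h=h'+Z^{D/2}h''$ with $h',h''\in\mathbb F^{D/2}$.
   - Each track, with point $a$ and value $y$, obtains a pair $(y',y'')$. If $D>K$, these are the two halves of $y$. Otherwise $P$ sends $(h'(a),h''(a))$, and the track breaks unless $y=y'+a^{D/2}y''$.
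   - The beacon draws $\beta$. Set $y\gets y'+\beta y''$, $h\gets h'+\beta h''$ and $D\gets D/2$.
3. The *report* of a node is the value of its main track, or $\bot$ if that track is broken. Each node puts its reports from all concurrent calls into one vector, and stores this vector by sending out its shares.
4. The beacon draws $s=\Theta(\log n)$ independent *witnesses* from $[n]$. Every node retrieves their vectors, reading a failed decoding as $\bot$.
5. Node $v$ *accepts* if its query tracks are unbroken and have a common value, which more than $s/2$ witnesses report. It then outputs the values it received in Step 1.

Witnesses are obtained through a fixed, nearly balanced map $\mathbb F\to[n]$. Thus a witness falls in $S\subseteq[n]$ with probability within $\eta/2$ of $|S|/n$.

**Lemma 3.3.** *Running $n$ concurrent calls to Open, one per prover, takes $O(q+\log n)$ rounds. Suppose that in each call the word $w$ is determined beforehand and each honest $u$ holds $w_u$. Then w.h.p. the following hold for all calls.*

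1. *If an honest $v$ accepts, its outputs are the shares of a single member of $\Lambda(w)$ at its query points.*
2. *Suppose $P$ stays honest, every honest $u$ has $w_u\in\{\langle h\rangle_{a_u},\bot\}$, and at most $\eta n$ of them have $\bot$. Then every honest node accepts and outputs shares of $h$.*

*Proof.* Steps 1 and 2 send $O(q+\log n)$ field elements over each link leaving $P$. A vector of $n$ reports occupies $O(1)$ blocks, so Steps 3 and 4 take $O(s)$ rounds.

Let $H$ be the set of nodes that are honest at the end of Step 3. This set and its reports are fixed before the witnesses are drawn. The vector of a witness in $H$ is stored, so it is retrieved correctly even if that witness is corrupted later.

For (2), every unbroken track of a node in $H$ holds the share of the current $h$. Hence at least $(1-\alpha-\eta)n=(\frac12+\eta)n$ members of $H$ report the final constant $h$. By Hoeffding's inequality, they supply more than half of the witnesses, except with probability $e^{-\eta^2s/2}$.

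For (1), fix a call and a node $v\in H$ whose query tracks are unbroken and have a common final value $z$. Let $S_0$ be the members of $H$ that report $z$. If $|S_0|<\eta n$, then $S_0\cup([n]\setminus H)$ has fewer than $(\frac12-\eta)n$ members, and w.h.p. $v$ rejects.

Otherwise, let $I$ consist of the $n$ main tracks and the query tracks of $v$. The main tracks of $S_0$ and the query tracks form a large set $S$. In each iteration of Step 2, the pairs $(y',y'')$ define two words on $I$, where we use zeros for broken tracks and corrupted keepers. These words are fixed before $\beta$ is drawn. Apply Lemma 3.2 to each of their at most $q$ coordinates, with $d=\min\{K,D/2\}$. The probability that $\beta$ is bad for some coordinate is $O(qn/|\mathbb F|)$. So w.h.p. no bad value is ever drawn.

We argue backwards that, at every stage, the values on $S$ are shares of one polynomial in $\mathbb F^D$. For $D=1$ it is the constant $z$. Suppose this holds after some iteration. Since $\beta$ is not bad, $y'$ and $y''$ are, on $S$, shares of some $p',p''\in\mathbb F^{D/2}$. The tracks in $S$ are unbroken, so before the iteration they held shares of $p'+Z^{D/2}p''$. At the start, this gives a polynomial that agrees with $w$ on $S_0$ and with the outputs of $v$. ∎

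## 4 A Byzantine Task-Completion Algorithm

We now prove Theorem 1.1. By padding, assume that $L=qK$, where $q=O(L/n+1)$ is a power of two. Let $\mu=\lceil\log n\rceil$. Identify the tasks with distinct elements of $\{0,1\}^\mu$, and set $x_j=0$ and $f_j=0$ at the unused indices.

### 4.1 Certifying a Task

For a Boolean vector $e$, let $\chi_e(Y)=\prod_i\big(e_iY_i+(1-e_i)(1-Y_i)\big)$, which is the indicator of $e$ on the Boolean cube. Viewing $f_j(x)$ as a polynomial in $Z$, define
$$X(\xi)=\sum_{j\in\{0,1\}^\mu}\chi_j(\xi)\,x_j,\qquad 
G(Z,\xi)=\sum_{j\in\{0,1\}^\mu}\ \sum_{x\in\{0,1\}^L}\chi_j(\xi)\,\chi_x\big(X(\xi)\big)\,f_j(x)(Z).$$
Then $G(Z,j)=f_j(x_j)(Z)$. Each coordinate of $X$ is multilinear, so $G$ has degree at most $L+1<2L$ in each variable. For any known $\xi\in\mathbb F^\mu$, the vector $X(\xi)$ is stored, and a node that retrieves it can compute $G(\cdot,\xi)$ locally.

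For $\tau=(\tau_0,\dots,\tau_\mu)\in\mathbb F^{\mu+1}$, define the following elements of $\mathbb F^{2L}$:
$$g_{j,0}(Z)=G(Z,j),\qquad g_{j,i}(Z)=G(\tau_0,\dots,\tau_{i-1},Z,j_{i+1},\dots,j_\mu)\quad(1\le i\le\mu).$$
They satisfy
$$g_{j,i}(j_i)=g_{j,i-1}(\tau_{i-1}),\qquad g_{j,\mu}(\tau_\mu)=G(\tau).\tag{1}$$
The polynomial $g_{j,0}$ is computable from $x_j$. Since $X$ is affine in each variable, $g_{j,i}$ is computable from $\tau_0,\dots,\tau_{i-1}$ and the two stored vectors $X(\tau_1,\dots,\tau_{i-1},e,j_{i+1},\dots,j_\mu)$ with $e\in\{0,1\}$.

**Algorithm 2: Certify$(P,j)$**

1. $P$ sends $j$ to all nodes. Each node uses the index it received.
2. For $i=0,\dots,\mu$:
   - $P$ retrieves the vectors it needs, computes $g_{j,i}$, and sends each node $u$ its share. Let $w^i_u$ be the value that $u$ receives.
   - The beacon draws $\tau_i$.
   - Run Open$(P,w^i)$. The query points of $v$ are $\tau_0,a_v$ if $i=0$, and $\tau_i,j_i$ otherwise. From its outputs, $v$ computes the alleged value $e_i$ of $g_{j,i}(\tau_i)$ and, for $i\ge1$, the alleged value $e'_i$ of $g_{j,i}(j_i)$.
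3. Every node retrieves $X(\tau_1,\dots,\tau_\mu)$ and computes $G(\tau)$.
4. Node $v$ checks that it accepted every opening, that $e'_i=e_{i-1}$ for all $i\ge1$, and that $e_\mu=G(\tau)$. If so, it *adopts* the first $q$ entries of the share opened at $a_v$ in iteration 0 as its share of task $j$.

**Lemma 4.1.** *Running $n$ concurrent calls to Certify, one per node, takes $O((q+\log n)\log n)$ rounds. W.h.p., every share of a task $j$ adopted by an honest $v$ equals $\langle f_j(x_j)\rangle_{a_v}$, and whenever $P$ stays honest, all honest nodes adopt a share of its task.*

*Proof.* The round bound and the claim for an honest $P$ follow from Observation 2.1, Lemma 3.3 and (1).

Consider an arbitrary $P$, and put $w^i_u=\bot$ for nodes already corrupted when $w^i$ is delivered. Both $\Lambda(w^i)$ and the polynomials $g_{j,i}$, for all $j$, are determined before $\tau_i$ is drawn. Distinct members of $\mathbb F^{2L}$ agree at fewer than $2L$ points. By Lemma 3.1 and a union bound, w.h.p.
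$$h\in\Lambda(w^i)\ \text{ and }\ h(\tau_i)=g_{j,i}(\tau_i)\quad\Longrightarrow\quad h=g_{j,i}\tag{2}$$
for all $P,i,j$ and $h$. This covers provers that announce different indices to different nodes.

Suppose an honest $v$ adopts a share of task $j$. Let $h_i\in\Lambda(w^i)$ be the polynomial that Lemma 3.3(1) provides for $v$. We have $h_\mu(\tau_\mu)=G(\tau)$, so $h_\mu=g_{j,\mu}$ by (1) and (2). If $h_i=g_{j,i}$ with $i\ge1$, then
$$h_{i-1}(\tau_{i-1})=e_{i-1}=e'_i=g_{j,i}(j_i)=g_{j,i-1}(\tau_{i-1}),$$
and (2) gives $h_{i-1}=g_{j,i-1}$. Hence $h_0=f_j(x_j)$, and the adopted share is correct. ∎

### 4.2 Algorithm Description

The next lemma plays the role of the load balancing covering families of [FG26]. Let $\delta=1/64$ and $B=\lceil34/(\eta\delta)\rceil$.

**Lemma 4.2.** *Let $|U|\le m\le32n$ and $U_1,\dots,U_n\subseteq U$. Each node $v$ with $U_v\neq\emptyset$ draws $B$ independent uniform elements of $U_v$. Given $C\subseteq[n]$, call $j\in U$ neglected if $j\in U_v$ for at least $\eta n$ nodes $v\notin C$, yet no node outside $C$ drew $j$. With probability at least $1-2^{-n}$, for every $C$, fewer than $\delta m$ elements are neglected.*

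*Proof.* Fix $C$ and a set $J$ of at least $\delta m$ elements, each lying in $U_v$ for at least $\eta n$ nodes $v\notin C$. All draws outside $C$ miss $J$ with probability at most
$$\exp\Big(-\frac Bm\sum_{v\notin C}|U_v\cap J|\Big)\le e^{-B\eta\delta n}\le e^{-34n}.$$
There are at most $2^{33n}$ pairs $(C,J)$. ∎

For each power of two $k\le2^\mu$, apply the lemma with $U$ and every $U_v$ equal to a set of $16k$ *buckets*, and fix a good outcome in advance. This makes each node a *helper* of $B$ publicly known buckets, possibly with repetitions. Whichever $\alpha n$ nodes are corrupted, fewer than $k/4$ buckets have no honest helper.

A node *lacks* a task until it adopts a share of it.

**Algorithm 3: Byzantine task completion**

For $k=2^\mu,2^{\mu-1},\dots,1$, perform the following phase.

1. *Execute.* Each node draws $B$ independent uniform tasks among those it lacks, or takes arbitrary tasks if it lacks none. It runs Certify on them, one after another.
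2. *Repair.* Repeat the following $\Theta(\log n)$ times. The beacon draws $\rho$, and task $j$ is put in the bucket given by the first $\log(16k)$ coordinates of $\rho a_j$ over $\mathbb F_2$. Each node $P$ then handles its $B$ buckets in turn:
   - Each node $u$ sets $w_u$ to the sum of its shares of the tasks in the bucket, or to $\bot$ if it lacks one of them. It sends $w_u$ to $P$.
   - $P$ decodes these values to a polynomial $h$, taking $h=0$ if decoding fails.
   - Run Open$(P,w)$, where the query point of $v$ is $a_v$.
   - If $v$ accepts and lacks exactly one task in the bucket, it subtracts its shares of the other tasks from the output. It adopts the result for the missing task.

### 4.3 Analysis

We assume throughout that the conclusions of Lemmas 3.3 and 4.1 hold in every call, which happens w.h.p.

**Lemma 4.3.** *Honest nodes adopt only correct shares.*

*Proof.* We use induction on time. Lemma 4.1 covers the execute step. In a repair, put $w_u=\bot$ for corrupted nodes, and let $h^*$ be the sum of $f_j(x_j)$ over the bucket. By induction, every entry of $w$ other than $\bot$ is a share of $h^*$. Since $\eta n\ge K$, we get $\Lambda(w)\subseteq\{h^*\}$. By Lemma 3.3(1), an accepting node outputs its share of $h^*$, so the subtraction gives the correct share. ∎

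Call a task *pending* if some honest node lacks it. The set of pending tasks never grows.

**Lemma 4.4.** *If at most $k$ tasks are pending at the start of phase $k$, then w.h.p. fewer than $k/2$ are pending at its end.*

*Proof.* Let $U$ be the set of tasks pending at the start. Let $U_v$ be the tasks that $v$ lacks if $v$ is honest, and $\emptyset$ otherwise. Apply Lemma 4.2 with $m=k$, taking $C$ to be the nodes corrupted by the end of the execute step. A task drawn by a node outside $C$ is no longer pending, by Lemma 4.1. So after this step, with fewer than $k/64$ exceptions, every task is lacked by fewer than $\eta n$ honest nodes.

Two distinct tasks share a bucket with probability $1/(16k)$, because $\rho(a_j-a_{j'})$ is uniform. The expected number of tasks of $U$ that share a bucket with another task of $U$ is thus at most $k/16$. By Markov's inequality, this number is at most $k/8$ with probability at least $1/2$. W.h.p. this happens in some repetition, which we now fix.

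Let $j\in U$ be a non-exceptional task that is the only member of $U$ in its bucket. Suppose that a helper $P$ of this bucket stays honest throughout the phase. The only honest nodes with $w_u=\bot$ are those that lack $j$, and there are fewer than $\eta n$ of them. By Observation 2.1, $P$ decodes the true sum. By Lemma 3.3(2), every honest node accepts, so $j$ ceases to be pending.

Fewer than $k/4$ buckets have no such helper. Therefore fewer than $k/64+k/8+k/4<k/2$ tasks remain pending. ∎

**Completing the proof of Theorem 1.1.** Initially $n\le2^\mu$ tasks are pending. By Lemma 4.4, w.h.p. none is pending after the phase $k=1$. By Lemma 4.3, all outputs are then stored. Since $B=O(1)$, each step of a phase takes $O((q+\log n)\log n)$ rounds, and there are $\mu+1$ phases. ∎

## 5 Byzantine-Resilient Simulation of Congested Clique Algorithms

### 5.1 The Simulation

Theorem 1.1 performs the local computation of a round. It remains to deliver the messages, which amounts to transposing a stored matrix. A standard use of bivariate polynomials does this deterministically.

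**Lemma 5.1.** *If the rows of a $K\times K$ matrix are stored, its columns can be stored in $O(1)$ rounds.*

*Proof.* Write the matrix as $M(Y,Z)=\sum_{i,l<K}M_{il}Y^iZ^l$. From its shares, node $v$ knows $M(Y,a_v)$. It sends $M(a_u,a_v)$ to each node $u$. Node $u$ corrects at most $\alpha n$ errors and recovers $M(a_u,Z)$. The coefficient of $Z^l$ is $\sum_iM_{il}a_u^i$, which is its share of column $l$. ∎

**Proof of Theorem 1.2.** A node of the simulated algorithm needs to remember only its input and the messages it has received, so we may assume $\sigma=O(T)$. We may also assume $T\le n$, since every node can retrieve all inputs in $O(n\log n)$ rounds.

Before each simulated round, we maintain that the string $x_j$, consisting of the memory of node $j$ and its latest incoming messages, is stored. It has length $L=O(\sigma n\log n)$. Let $f_j$ map this string to the new memory and the outgoing messages of $j$. Theorem 1.1 stores all $f_j(x_j)$ in $O(\sigma\log^3n)$ rounds.

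For each bit position $e$, let $M_e[j,l]$ be bit $e$ of the message from $j$ to $l$. Pad $M_e$ with zeros so that its dimensions are multiples of $K$. We format the outgoing messages of $j$ as the $j$-th rows of these matrices and the incoming messages of $l$ as their $l$-th columns, each starting at a block boundary. There are $O(\log n)$ submatrices of size $K\times K$, so Lemma 5.1 restores the invariant in $O(\log n)$ rounds.

After $T$ such iterations, one more application of Theorem 1.1 stores the outputs. The total is $O(T\sigma\log^3n)$ rounds. ∎

**Randomized algorithms.** Suppose a randomized algorithm solves a problem with error $\varepsilon$. There are $2^{O(n^2\log n)}$ inputs. By Hoeffding's inequality and a union bound, as in [New91], some multiset of $\mathrm{poly}(n)$ random strings has error at most $\varepsilon+n^{-c}$ on every input. The beacon picks one of them, and we simulate the resulting deterministic algorithm.

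### 5.2 Removing the Beacon

**Proof of Theorem 1.3.** Lemma 5.1 uses no randomness, so it suffices to treat Algorithm 3, and we may assume $t\ge1$. The algorithm makes $O(\log^2n)$ batches of calls to Open, each using $O(\log n)$ beacon elements. In total it uses $N=O(\log^4n)$ beacon bits. Let
$$R=\big\lceil c_0\log n+(448\,tN)^2/n\big\rceil$$
for a large constant $c_0$. If $R>n$, every node retrieves all $x_j$ and computes its shares locally, in $O(nq)=O(Rq)$ rounds.

Otherwise, fix $R$ disjoint committees of the same odd size $m\ge n/(3R)$. Run Algorithm 3 afresh once for each committee. In that run, each beacon bit is generated when needed, as follows. Every member of the committee sends a fair $\pm1$ coin to all nodes, and each node takes the sign of the sum it received. One round produces a whole field element. After all runs, each node takes, for each task, the majority of the $R$ shares it obtained.

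For the analysis, flip fair coins for the corrupted members too, and call the sums of the fair coins *ideal*. Let $b=\lfloor8t/R\rfloor$. A run is *faithful* if its committee has at most $b$ corrupted members at the end, and all its $N$ ideal sums exceed $2b$ in absolute value.

At most $t/(b+1)<R/8$ runs violate the first condition. An ideal sum is odd and takes each value with probability at most $1/\sqrt m$. So a run violates the second condition with probability at most
$$\frac{2bN}{\sqrt m}\le\frac{28\,tN}{\sqrt{Rn}}\le\frac1{16},$$
independently of the other runs. W.h.p. at most $R/4$ runs do so, and hence more than half of the runs are faithful.

In a faithful run, all honest nodes see the signs of the ideal sums, which are fresh uniform bits. An adversary in the beacon model can sample the committee's coins conditioned on these signs. It can then imitate the real adversary until an honest node would see a different sign. By Theorem 1.1, the probability that a given run is faithful and yet fails is therefore polynomially small. So w.h.p. all faithful runs succeed, and every majority is correct. The overhead is $O(R)=O(\log n+(t^2/n)\log^8n)$. ∎

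### 5.3 Efficient Local Computation for Shallow Circuits

**Proposition 5.2.** *Suppose the functions in Theorem 1.1 are given as circuits of fan-in two, size $\mathrm{poly}(n)$ and depth $\Delta$. With a beacon and the fixed helper assignments of Section 4.2, the outputs can be stored w.h.p. in $O((L/n+\Delta+\log n)\log^2n)$ rounds, using polynomial-time local computation.*

*Proof.* We use the following form of the protocol of [GKR08]; see [Tha22, Chapter 4]. For a layered arithmetic circuit $\mathcal C$ of fan-in two, size $W$ and depth $d$, a public-coin protocol reduces a claim about $\mathcal C(x)$ to a claim about $\tilde x(r)$. Here $\tilde x$ is the multilinear extension of $x$, and $r$ depends only on the coins and the layer sizes. The parties run in polynomial time and exchange $O(d\log W)$ field elements, and the verifier does not read $x$. An honest prover turns a true claim into a true one. A false claim is rejected or stays false, except with probability $O(d\log W/|\mathbb F|)$.

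Keep iteration $0$ of Certify. Replace the rest by this protocol for the claim $f_j(x_j)(\tau_0)=e_0$, run between $P$ and each node with coins from the beacon. The circuits have depth $O(\Delta+\log n)$, and we pad them to a common shape so that all calls end at the same $r$.

Next, transpose the matrix with rows $x_j$, in $O(q)$ rounds. The vector $(\tilde x_j(r))_{j\in[n]}$ is a linear combination of its columns, so every node can retrieve it and check all final claims. If the check passes, then w.h.p. $e_0$ is correct, and (2) with $i=0$ shows that the adopted share is correct. Thus Lemma 4.1 holds with $O(q+(\Delta+\log n)\log n)$ rounds. All other steps of Algorithm 3 take polynomial time. ∎

## Appendix A: A Lower Bound for Simulations That Only Evaluate the Local Rules

Let $L=n\lceil\log n\rceil$, and consider the algorithm in which node $j$ outputs $f(x_j)$ for some $f:\{0,1\}^L\to\{0,1\}$. It needs no communication in the absence of faults. The following argument combines the usual indistinguishability argument for Byzantine workers with counting in the style of [CHS20].

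**Theorem A.1.** *Suppose an $R$-round simulation accesses $f$ only as an oracle, with at most $2^{L/2}$ queries per node. Suppose that, for every $f$ and every input, it stores all outputs with probability at least $0.9$ against $t<n/2$ Byzantine nodes. Then $R+\log n=\Omega(t)$, even with a beacon.*

*Proof.* Run the simulation with $f\equiv0$, independent uniform inputs and no faults. Once all coins are fixed, the queries of a node are determined by its initial shares and incoming messages. These comprise $V=O((R+\log n)L)$ bits. By a union bound over such views and over sets of $m$ indices, the node queries $x_j$ for at least $m$ indices $j$ with probability at most $2^Vn^m2^{-mL/2}$. This is at most $1/(10n)$ for some $m=O(R+\log n)$.

Now choose $j$ uniformly. By a union bound and Markov's inequality, with probability at least $0.7$ the run is correct and at most $10m$ nodes query $x_j$.

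Suppose $t\ge10m$, and change $f$ to the indicator of $x_j$. The adversary corrupts each node when it first queries $x_j$, and has it continue as if the answer were $0$. The other nodes behave exactly as before. So with probability at least $0.7$ they hold shares of $0$ for task $j$, although $f(x_j)=1$. Averaging over the inputs and $j$ contradicts the success guarantee. Hence $t<10m$. ∎
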